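# 3D Phase Retrieval of Manhattan Circuits from Nearly the Fewest Views via Corner Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ptychographic tomography observes an integrated circuit only through diffraction intensities of exponentiated line integrals, and its cost grows with the number of views. We determine that number, up to a factor $n^\epsilon$, for circuits with Manhattan geometry. Consider an $n\times n\times n$ voxel object made of non-overlapping axis-parallel boxes, with sides of at least $w$ voxels ($w$ above a constant) and materials from a known finite list. We prove that any fixed object of this kind is recovered exactly, with high probability, from $O_\epsilon(n^\epsilon(1+n/w^3))$ random views by a projected gradient method started at zero. Each view is a pair of densely scanned exposures with a known nondegenerate probe. The phase may wrap any number of times, and bounded noise below a stated threshold is tolerated. At that noise level, every method needs order $n/(w^3\log n)$ views. For a slice of a single-axis scan, $w^2$ replaces $w^3$. The analysis uses the true ray geometry and rests on an incidence estimate for tubes.

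---

X-ray ptychography can resolve the wiring of an intact chip in three dimensions [2], but every viewing direction requires a new scan. An arbitrary object with $n$ voxels per side needs order $n$ directions. Circuits are highly structured, and in practice far fewer directions can suffice [3]. Fabian, Haldar, Leahy and Soltanolkotabi [1] reconstructed simulated chips directly from the exponential propagation model. They found that a total variation (TV) prior both lowers the number of angles and suppresses the ambiguity caused by phase wrapping. Their theorem gives convergence to stationarity. It leaves open whether the true circuit can be found efficiently, and from how many views.

Existing theory addresses parts of this question. Fannjiang [4] proves uniqueness for strong phase objects from sufficiently dense tilt series. The modulo Radon transform [5] is inverted by oversampling each projection, unwrapping it, and applying filtered backprojection. Fridovich-Keil et al. [6] prove global convergence under an exponential nonlinearity, with Gaussian vectors in place of rays. For the linear planar Radon transform, Alberti et al. [7] recover images that are $s$-sparse in a wavelet basis from about $s$ angles. For a slice with $(n/w)^2$ features, this exceeds $n$ once $w<\sqrt n$. Dossal, Duval and Poon [8] recover point sources from a few radial Fourier lines, provided the resolution separates the projected points. Average-case and cosparse analyses for a few lattice directions appear in [9, 10]. We know of no recovery guarantee, even in the linear case, for arbitrary arrangements of well-separated features in which the number of rays nearly matches the number of features while a typical ray meets many of them.

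We prove such a guarantee for the nonlinear, phaseless model. A layout with feature size $w$ has $O((n/w)^3)$ corners, and a view has order $n^2$ pixels, so counting suggests $n/w^3$ views. An iteration that we call Corner Flow attains this count up to $n^\epsilon$. It uses paired exposures, a known probe and a dense scan. The guarantee holds with high probability for each fixed layout, including periodic ones, with no bound on the phase. We also prove stability for objects that only approximately obey the design rule, and lower bounds that hold for every algorithm. The main obstacle is that corners can line up, so that some rays meet $n/w$ of them. We control these rays with the high-low method of Guth, Solomon and Wang [11].

## 1 Phaseless imaging of circuits in 3D

We treat $d=3$ (tilts about two axes) and $d=2$ (one slice of a single-axis scan) together. Points are written $p=(p',p_d)$, with the last coordinate normal to the chip, and $|p|$ is the maximum norm. The object is a complex array $x$ supported in $\{0,\dots,n-1\}^d$. Lengths are measured in voxels, and the factor $2\pi/\lambda$ is absorbed into $x$. Thus $\operatorname{Re}x$ is the phase shift per voxel, and a shorter wavelength $\lambda$ scales $x$ up. Let $f=\sum_q x_q\mathbf 1_{q+[0,1)^d}$.

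### 1.1 From the object to exit waves.

A ray has a slope $a\in[-1,1]^{d-1}$ and an intercept $b\in\mathbb R^{d-1}$. It passes through $p$ exactly when $b=\pi_ap:=p'-p_da$. The projection of $x$ is

$$\mathbf T_ax(b)=\gamma(a)\iint f(b-y+za,\,z)\,dz\,\varphi(dy),\qquad \gamma(a)=\sqrt{1+\|a\|_2^2}.$$

Here $\varphi$ is a known, compactly supported probability measure describing the cross-section of a ray. A point mass gives the usual chord-length weights.

An *exposure* with slope $a$ and offset $u$ has the exit wave

$$g(j)=\exp\big(\mathrm i\,\mathbf T_ax(j+u)\big),\qquad j\in\mathbb Z^{d-1}.$$

This is the propagation model of [1], sampled on a lattice parallel to the chip. We have $g=1$ outside a known window of $O(n^{d-1})$ pixels.

Fix a tilt range $a_0\in(0,1]$ and a lift $\delta\in(0,1]$. A *view* is the pair of exposures $(a,u)$ and $(a,u+\delta a)$. The second exposure is the first one repeated with the chip raised by $\delta$ voxels. In a *random view*, $a$ and $u$ are independent and uniform on $[-a_0,a_0]^{d-1}$ and $[0,1)^{d-1}$.

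### 1.2 From exit waves to intensities.

A known probe $P$, supported in $\{0,\dots,m-1\}^{d-1}$, is scanned in unit steps. The detector records

$$\Big|\sum_jP(j-l)\,g(j)\exp(-\mathrm i\,j\cdot\xi)\Big|^2,\qquad l\in\mathbb Z^{d-1},\quad \xi\in\tfrac{\pi}{m}\{0,\dots,2m-1\}^{d-1}.\tag{1.1}$$

Positions that miss the window give known values and need not be measured. We assume that the probe is *nondegenerate*: for $k=0$ and $k=\mathbf e_1$, the Fourier series with coefficients $P(j)\overline{P(j-k)}$ has no real zero. The truncated exponential $P(j)=2^{-\sum_i j_i}$ with $m\ge2$ is an example.

*Noise of level $\eta$* changes each intensity of an exposure by at most $\eta\min_j|g(j)|^2$. It may depend arbitrarily on the object and on the current and earlier views. Each new view is drawn independently of all earlier data.

Constants denoted $C$ depend only on $d,a_0,\varphi,P$ and on the quantities $\rho,\omega$ introduced below. Constants $C_\epsilon$ may also depend on $\epsilon$.

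### 1.3 Design rules.

Let $\Delta_i$ be the backward difference with unit step in coordinate $i$. The *corner array* of $x$ is

$$c=\Delta_1\cdots\Delta_d\,x,\qquad\text{so that}\qquad x_q=\sum_{p\le q}c_p .$$

It is supported in $\Lambda=\{0,\dots,n\}^d$. The corner array of a box is $\pm1$ at its vertices and zero elsewhere.

Partition $\mathbb Z^d$ into *blocks*, the translates of $\{0,\dots,w-1\}^d$ by $w\mathbb Z^d$. Fix an integer $\rho\ge1$. Let $\mathcal V$ be either the interval $[-\alpha,\alpha]$ or a finite subset of it containing $0$. In the finite case, $\operatorname{gap}(\mathcal V)$ is the least distance between two of its elements. Our prior is

$$\mathcal M=\{\text{arrays on }\Lambda\text{ with entries in }\mathcal V\text{ and at most }\rho\text{ nonzeros in each block}\}.$$

Suppose that $x$ consists of non-overlapping homogeneous boxes with all sides at least $w$. Then $\operatorname{Re}c$ and $\operatorname{Im}c$ satisfy this sparsity rule with $\rho=3^d$. Indeed, each box has at most one vertex in a given block and contains a $w$-cube at that vertex. These cubes do not overlap, and they all fit in a cube of side $3w$. If the materials come from a known finite list, we can take $\mathcal V$ finite, since each corner value is a signed sum of $2^d$ voxel values. The positions and sizes of the boxes are unknown.

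### 1.4 Wrapping challenge.

The exit wave reveals the real part of a projection only modulo $2\pi$. As in classical unwrapping [15] and in [5], we take differences of wrapped data. We choose the differences so that all faces and edges of the layout cancel. Define

$$\psi=\Delta_1\big(\varphi*\mathbf 1_{[0,1)^{d-1}}\big),\qquad \psi_a(y)=\frac{\gamma(a)}{\delta}\int_0^\delta\psi(y+sa)\,ds,$$

$$\mathcal Rr(a,b)=\sum_pr_p\,\psi_a(b-\pi_ap).$$

The function $\psi$ is nonzero and has integral zero. Uniformly in $a$ and $\delta$, we have $|\psi_a|\le C$, and $\psi_a$ is supported in $\{|y|\le t_0\}$ for a constant $t_0$.

**Lemma 1.1.** *Let $c$ be the real or the imaginary part of the corner array. From the intensities of a view $(a,u)$ at noise level $\eta\le1/C$, one can compute numbers*

$$\theta_{a,u}(j)\equiv\delta\,\mathcal Rc(a,j+u)+e_j\pmod{2\pi},\qquad |e_j|\le C\eta .$$

*Proof.* The first step is Wigner deconvolution [13, 14]. For $k\in\{0,\mathbf e_1\}$, averaging (1.1) against $\exp(\mathrm i\,k\cdot\xi)$ gives

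$$\sum_jP(j-l)\overline{P(j-l-k)}\;g(j)\overline{g(j-k)}.$$

By nondegeneracy and Wiener's lemma, this convolution has a summable inverse. We therefore obtain $g(j)\overline{g(j-k)}$ with relative error $C\eta$, and hence also $g(j)/g(j-\mathbf e_1)$.

For the complex corner array, $f(y)=\sum_pc_p\prod_i\mathbf 1\{y_i\ge p_i\}$. Consequently

$$\Delta_1\cdots\Delta_{d-1}\big(f-f(\cdot-\delta\mathbf e_d)\big)=\sum_pc_p\,\mathbf 1_{p+[0,1)^{d-1}\times[0,\delta)}.$$

Projecting this identity and applying $\Delta_1$ once more yields

$$(\Delta_1\cdots\Delta_{d-1})\,\Delta_1\big[\mathbf T_ax-\mathbf T_ax(\cdot+\delta a)\big]=\delta\,\mathcal Rc(a,\cdot).$$

So $Z_j=\exp(\mathrm i\delta\mathcal Rc(a,j+u))$ is a product of $2^d$ ratios $g(j')/g(j'-\mathbf e_1)$ and their inverses, taken from the two exposures. Use $\arg Z_j$ for the real part and $-\log|Z_j|$ for the imaginary part. ∎

From now on $c$ is real, and the two parts are reconstructed separately. The numbers $\theta_{a,u}(j)$ can still wrap on rays that meet many corners. We do not try to unwrap them.

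## 2 Reconstruction via Corner Flow

Fix a $C^2$ weight $0\le\omega\le1$ on $\mathbb R^{d-1}$ that is supported in $\{|a|\le a_0\}$ and equals $1$ on $\{|a|\le a_0/2\}$. For a batch $\mathcal B$ of views, we use the nonconvex loss

$$\mathcal L_{\mathcal B}(v)=\frac1{\delta^2|\mathcal B|}\sum_{(a,u)\in\mathcal B}\omega(a)\sum_j\Big[1-\cos\big(\theta_{a,u}(j)-\delta\,\mathcal Rv(a,j+u)\big)\Big].$$

The update has two further ingredients.

- The map $\Pi$ restricts an array to $\Lambda$, rounds each entry to a nearest point of $\mathcal V$, and keeps the $\rho$ entries of largest magnitude in each block.
- The preconditioner $Q$ is a convolution filter of constant radius $R$, constructed in Lemma A.4. It does not depend on the data.

Gradients are evaluated on $\Lambda^+$, the set of sites within distance $R$ of $\Lambda$. The index $j$ in the loss runs over a window of $O(n^{d-1})$ pixels containing every pixel to which a site of $\Lambda^+$ contributes.

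**Algorithm 1 (Corner Flow).** The inputs are a batch size $M$, an odd number $J$ of batches, and a number $T$ of iterations.

1. Set $v_0=0$.
2. For $\tau=0,\dots,T-1$, take $J$ new batches $\mathcal B_1,\dots,\mathcal B_J$ of $\lceil M\rceil$ random views each. With the median taken entrywise, set
$$v_{\tau+1}=\Pi\Big(v_\tau-Q*\operatorname*{median}_{1\le i\le J}\nabla\mathcal L_{\mathcal B_i}(v_\tau)\Big).$$
3. Output $v_T$ and the object $\hat x_q=\sum_{p\le q}(v_T)_p$.

The scheme combines model-based thresholding [16] with the use of medians and fresh measurements in sparse recovery [17, 18]. The views do not depend on the data. With the filters precomputed, the cost per view is $O(n^d)$ arithmetic operations and function evaluations.

## 3 Convergence theory

The first theorem shows that Corner Flow converges from zero to the true object. Its proof is in Appendix A.

**Theorem 3.1.** *In the setting of Section 1, there is a constant $w_0$, and for every $\epsilon>0$ a constant $C_0$, with the following property. Let $w_0\le w\le n$ and $\alpha>0$. Run Algorithm 1 with*

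$$M=C_0\,n^\epsilon\Big(1+\frac n{w^d}\Big),\qquad J\ge C_0\log n,\qquad \delta=\min\Big\{1,\frac1{\alpha M}\Big\}.$$

*Fix any object, let $c$ be the real or imaginary part of its corner array, and let the noise level be $\eta\le1/C_0$. Then the following hold with probability at least $1-Tn^{-10}$.*

*(a) Stable recovery:*

$$\|v_T-c\|_2\le2^{-T}\|c\|_2+C_0\min_{c^\circ\in\mathcal M}\|c-c^\circ\|_2+C_0\Big(\frac nw\Big)^{d/2}\frac\eta\delta .$$

*(b) Exact recovery: if $\mathcal V$ is finite, $c\in\mathcal M$, $\eta\le\delta\operatorname{gap}(\mathcal V)/C_0$ and $2^T>\|c\|_2/\operatorname{gap}(\mathcal V)$, then $v_T=c$.*

For a fixed list of materials, rescaling $x$ leaves $\alpha/\operatorname{gap}(\mathcal V)$ unchanged. Hence $T=O(\log n)$ suffices in (b) at every phase strength. After renaming $\epsilon$, the total number of views is

$$TJ\lceil M\rceil=O_\epsilon\big(n^\epsilon(1+n/w^d)\big).$$

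For example, a 3D chip with $w=n^{1/3}$ can have order $n^2$ boxes, and it is recovered from $O_\epsilon(n^\epsilon)$ views.

If $\alpha\le1/M$, the noise threshold in (b) is a fixed fraction of $\operatorname{gap}(\mathcal V)$, a phase on the scale of a single voxel. For larger $\alpha$, the threshold is of order $1/M$ and does not decrease further. The voxelwise ambiguity $x\mapsto x+2\pi k$ described in [1] requires integer path lengths. Here the path lengths vary with $(a,u)$, and (b) applies even when $\mathcal V\subset2\pi\mathbb Z$.

The second theorem shows that the number of views is optimal up to the factor $n^\epsilon$. Its proof is in Appendix B.

**Theorem 3.2.** *Let $2\le w\le n$ and $x_0>0$. Let $x$ take independent constant values on the $n_w=\lfloor n/w\rfloor^d$ blocks inside $\{0,\dots,n-1\}^d$, and vanish elsewhere. Take any $L$ views with $|a|\le1$, chosen independently of $x$, and any estimator $\hat x$.*

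*(a) Suppose the values are uniform on $[-x_0,x_0]$ and $L\le n/(Cw^d)$. Then $\|\hat x-x\|_\infty\le x_0/32$ has probability at most $2^{-n_w}$, even if the estimator is given the exact unwrapped samples $\mathbf T_ax(j+u)$ of every exposure.*

*(b) Suppose the values are uniform on $\{0,x_0\}$ and $L\le n/(Cw^d\log n)$. Then there is noise of level $n^{-3}\min\{1,x_0\}$ under which $\hat x=x$ has probability at most $2^{-n_w/2}$.*

These objects satisfy the design rule with $\rho=1$. For $\epsilon\le1$ and large $n$, the noise in Theorem 3.2(b) is below the threshold of Theorem 3.1(b). For this class, then, the loss of phase, wrapping and efficient computation together cost at most a factor $O_\epsilon(n^\epsilon)$ in views.

Theorem 3.1 is a statement about each fixed object. We do not claim that one draw of views works for all layouts. Part (a) measures error on the corner array. The results do not analyze the TV iteration of [1]. The constants are not optimized, they depend on the tilt range, and we report no numerical experiments.

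## A Proof of Theorem 3.1

We first show that few rays meet far more than $1+n/w^d$ points of a separated set. We then construct $Q$ and bound the effect of $\Pi$. In the last part, the incidence estimate is used twice: once for the wrapping error and once for the sampling error.

### A.1 Few rays are crowded.

Let $B\subset\mathbb R^d$ be a finite $1$-separated set whose last coordinates lie in an interval of length $N\ge1$. Put

$$k_t(a,b)=\#\{p\in B:\ |b-\pi_ap|\le t\}.$$

In this subsection, integrals of such functions are over $[-1,1]^{d-1}\times\mathbb R^{d-1}$ with Lebesgue measure. In particular $\int k_t=(4t)^{d-1}|B|$.

**Proposition A.1.** *For $0<t\le1$ and $\epsilon>0$, there is a function $G\ge0$ with*

$$k_t\le C_\epsilon t^{-\epsilon}Nt^{d-1}+G,\qquad \int G^3\le C_\epsilon N^\epsilon(1+Nt^{d-1})\,t^{d-1}|B|.$$

This is a variant of the Szemerédi–Trotter type bounds in [11, 12], and the proof follows the high-low induction of [11]. We need a bound that is linear in $|B|$ for every separated set, however sparse, so we give a full proof.

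**Freezing the slope.** Partition $B$ into sets $B_1,\dots,B_D$ lying in consecutive horizontal slabs of thickness $h\ge1$, with bottoms at heights $z_i=z_0+ih$. Write $k_{i,s}$ for the counting function of $B_i$ at width $s$. Given $t\le1$, partition $[-1,1]^{d-1}$ into equal cubes $I$ of side between $t/(2h)$ and $t/h$. For a cube $I$ with center $a_I$, set

$$\kappa_{i,s}(y)=\#\{p\in B_i:\ |y+(p_d-z_i)a_I-p'|\le s\},$$

suppressing the dependence on $I$. For $a\in I$ we have $|(p_d-z_i)(a-a_I)|\le t$, and so

$$k_{i,s}(a,b)\le\kappa_{i,s+t}(b+z_ia),\qquad \kappa_{i,s}(b+z_ia)\le k_{i,s+t}(a,b).\tag{A.1}$$

Write $[k]=k\,\mathbf 1\{k\ge2\}$, and let $\phi_s$ be the uniform probability density on $\{|y|\le s\}$. Then

$$\phi_s*\kappa_{i,s'}\le(s'/s)^{d-1}\kappa_{i,s+s'},\qquad \phi_s*[\kappa_{i,s'}]\le(s'/s)^{d-1}[\kappa_{i,s+s'}].\tag{A.2}$$

The first inequality holds for each point of $B_i$ separately. The second follows because its left side vanishes unless $\kappa_{i,s+s'}\ge2$.

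**Lemma A.2.** *Let $\vartheta$ be a probability measure on $\{|y|\le s\}$, where $s\ge t$. For $F_1,\dots,F_D\in L^3(\mathbb R^{d-1})$,*

$$\int_I\int\Big|\sum_i(F_i-\vartheta*F_i)(b+z_ia)\Big|^3db\,da\le C\,\frac{Ds}t\,|I|\sum_i\|F_i\|_3^3 .$$

*Proof.* Fix a frequency $\zeta\ne0$ and a coordinate $l$ with $|\zeta_l|=|\zeta|$. As a function of $a_l$, the quantity $|\sum_i\hat F_i(\zeta)\exp(\mathrm iz_ia\cdot\zeta)|^2$ has period $2\pi/(h|\zeta|)$ and mean $\sum_i|\hat F_i(\zeta)|^2$. Its average over $I$ is therefore at most

$$\Big(1+\frac{4\pi}{t|\zeta|}\Big)\sum_i|\hat F_i(\zeta)|^2 .$$

Also $|1-\hat\vartheta(\zeta)|^2\le C\min\{1,s|\zeta|\}$. Equip $I\times\mathbb R^{d-1}$ with the measure $da\,db/|I|$. By Plancherel's theorem, the linear map from $(F_i)$ to the sum in the lemma has $L^2$ norm at most $C(s/t)^{1/2}$. Its $L^\infty$ norm is at most $2D$. By Riesz–Thorin interpolation, its $L^3$ norm is at most $C(Ds/t)^{1/3}$. ∎

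**Lemma A.3.** *If $N(4t)^{d-1}\le1$, then $\int[k_t]^3\le C_\epsilon N^{1+\epsilon}t^{2(d-1)}|B|$. In particular,*

$$\int k_t^3\le C_\epsilon N^\epsilon t^{d-1}|B|.\tag{A.3}$$

*Proof.* Write $X=Nt^{2(d-1)}|B|$, and note that $t\le1/4$.

*Pairs.* If distinct points $p,q$ are both counted by $k_t(a,b)$, then $|p'-q'|\le|p_d-q_d|+\frac12$. Separation forces $|p_d-q_d|\ge\frac12$, and so $|p-q|\le2|p_d-q_d|\le2N$. It follows that $k_t\le2N+1$. It also follows that the rays counting both points have measure at most $Ct^{2(d-1)}|p-q|^{1-d}$. Summing over $q$ in dyadic shells around $p$ gives

$$\int k_t(k_t-1)\le CX.\tag{A.4}$$

Let $A(N)$ be the least constant such that $\int[k_t]^3\le A(N)X$ for all $B$ and $t$ allowed by the lemma. We have shown that $A(N)\le CN$.

*Splitting into slabs.* Fix an integer $D\ge25$. For $N\ge D$, use $D$ slabs of thickness $h=N/D$, and set $F=\sum_i[k_{i,t}]$. Then $k_t\le D+F$. Separating the cases $k_t\le2D$ and $k_t>2D$ gives

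$$[k_t]^3\le4D\,k_t(k_t-1)+8F^3.\tag{A.5}$$

On each cube $I$, define $f_{i,s}=\phi_s*[\kappa_{i,3t}]$. We have $[\kappa_{i,2t}]\le f_{i,t}$, so (A.1) implies

$$F(a,b)\le\sum_if_{i,t}(b+z_ia),\qquad a\in I.$$

Let $s_*$ be the largest number $2^lt$, $l\ge0$, with $(5s_*/t)^{d-1}\le D$. For $t\le s\le s_*$, inequalities (A.1) and (A.2) give

$$f_{i,s}(b+z_ia)\le(3t/s)^{d-1}[k_{i,5s}](a,b).$$

Since $h(5s)^{d-1}\le Nt^{d-1}$, the definition of $A(h)$ applies to $B_i$ at width $5s$. Hence

$$\sum_I\sum_i|I|\,\|f_{i,s}\|_3^3\le C\,(t/s)^{d-1}D^{-1}A(h)X.\tag{A.6}$$

*Splitting into scales.* Write

$$f_{i,t}=\sum_{s=t,2t,\dots,s_*/2}(f_{i,s}-f_{i,2s})+f_{i,s_*}.$$

Here $f_{i,2s}=\vartheta_s*f_{i,s}$, where $\vartheta_s$ is uniform on $\{\pm s\}^{d-1}$. Evaluate each term at $b+z_ia$ and sum over $i$. By Lemma A.2 and (A.6), the term at scale $s$ has cubed $L^3$ norm at most

$$C(t/s)^{d-2}A(h)X\le CA(h)X.$$

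For the last term, Hölder's inequality costs a factor $D^2$. Since $(t/s_*)^{d-1}\le C/D$, inequality (A.6) again gives $CA(h)X$.

There are $O(\log D)$ terms. Combining them with (A.4) and (A.5), we get

$$A(N)\le C_1D+C_1(\log D)^3A(N/D),$$

where $C_1$ depends only on $d$. Choose $D$ with $C_1(\log D)^3\le D^\epsilon/2$. Induction from the range $N\le D$ gives $A(N)\le C_\epsilon N^\epsilon$. Finally, (A.3) follows from $k_t^3\le k_t+[k_t]^3$. ∎

*Proof of Proposition A.1.* Fix $\sigma\ge128$ with $\sigma^\epsilon\ge16$. Let $s\le1/12$. Use slabs of thickness $h=\min\{N,(12s)^{1-d}\}\ge1$, so that $D\le C(1+Ns^{d-1})$ slabs suffice. Freeze the slope with $s$ in the role of $t$, and put

$$F_i=\kappa_{i,2s},\qquad\vartheta=\phi_{(\sigma-3)s},\qquad G_s(a,b)=\Big|\sum_i(F_i-\vartheta*F_i)(b+z_ia)\Big|.$$

By (A.1) and (A.2),

$$k_s\le G_s+(4/\sigma)^{d-1}k_{\sigma s}.\tag{A.7}$$

We have $h(12s)^{d-1}\le1$, so (A.3) applies to each $B_i$ at width $3s$. Lemma A.2 and (A.1) therefore give

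$$\int G_s^3\le CD\sigma\sum_i\int k_{i,3s}^3\le C_\epsilon N^\epsilon(1+Ns^{d-1})\,s^{d-1}|B|.\tag{A.8}$$

Let $l_*\ge0$ be the least integer with $\sigma^{l_*}t>1/12$. Iterating (A.7) yields

$$k_t\le G+(4/\sigma)^{(d-1)l_*}k_{\sigma^{l_*}t},\qquad G=\sum_{l<l_*}(4/\sigma)^{(d-1)l}G_{\sigma^lt}.$$

Since $\sigma^{l_*}t\le\sigma$, separation gives $k_{\sigma^{l_*}t}\le C_\epsilon N$. Its coefficient is at most

$$16^{l_*}(12t)^{d-1}\le(\sigma/t)^\epsilon(12t)^{d-1}.$$

This proves the pointwise bound. By (A.8), the cubed $L^3$ norm of the $l$th term of $G$ is at most

$$(64/\sigma)^{(d-1)l}\,C_\epsilon N^\epsilon(1+Nt^{d-1})\,t^{d-1}|B|.$$

The norms decay geometrically, and summing them completes the proof. ∎

We now return to voxel units, with $w\ge w_0:=\max\{R,t_0,2\}$. Let $B\subset\Lambda^+$ have at most $2\rho$ points in each block, and put

$$k_B(a,b)=\#\{p\in B:\ |b-\pi_ap|\le t_0\}.$$

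Sorting blocks by the parities of their indices splits $B$ into at most $2^{d+1}\rho$ sets that are $w$-separated. Dilate each by $1/w$ and apply Proposition A.1 with $t=t_0/w$, $N=3n/w$ and exponent $\epsilon/2$. Undoing the dilation multiplies integrals by $w^{d-1}$. We obtain

$$k_B\le M_0+G_B,\qquad\int G_B^3\le M_0|B|,\qquad\text{where } M_0=C_\epsilon n^{\epsilon/2}\Big(1+\frac n{w^d}\Big).\tag{A.9}$$

### A.2 The preconditioner.

Give the space of rays the measure $d\nu=(2a_0)^{1-d}\omega(a)\,da\,db$, which is at most $C\,da\,db$. Let $\mathcal R^*$ be the adjoint of $\mathcal R$ with respect to $\nu$. Then $\mathcal R^*\mathcal Rr=K*r$, where

$$K(z)=\int\psi_a(b)\,\psi_a(b+\pi_az)\,d\nu .$$

We use the norm

$$\|e\|_*^2=\sum_{\text{blocks}}\ \max_{p\in\text{block}}|e_p|^2 .$$

It satisfies $\|e\|_*\le\|e\|_2$. A translation increases it by at most a factor $2^{d/2}$, so $\|Q*e\|_*\le3\|Q\|_1\|e\|_*$ for every filter $Q$. Put $\epsilon_0=1/(100\sqrt\rho)$.

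**Lemma A.4.** *We have $\|\mathcal R\|_{\ell^2\to L^2(\nu)}\le C$. Moreover, there is a constant $R$, and for each $\delta\in(0,1]$ a filter $Q$ supported in $\{|z|\le R\}$ with $\|Q\|_1\le C$, such that*

$$\|r-Q*K*r\|_*\le\epsilon_0\|r\|_2$$

*whenever $w\ge R$ and $r$ has at most $2\rho$ nonzeros in each block.*

*Proof. Decay of $K$.* Let $\Psi(y)=\int\psi(b)\psi(b+y)\,db$. This function is bounded, compactly supported and even, and its integral is zero. Its first moments therefore vanish as well. With $\varpi=(2a_0)^{1-d}\omega\gamma^2\in C_c^2$, the value $K(z)$ is the average over $s,s'\in[0,\delta]$ of

$$\int\varpi(a)\,\Psi(z'-ha)\,da,\qquad h=z_d+s-s'.$$

For $|z_d|\ge2$, Taylor's theorem shows that this integral is

$$|h|^{1-d}\int\varpi\Big(\frac{z'-y}h\Big)\Psi(y)\,dy=O(|z_d|^{-d-1}).$$

Also $K$ is bounded and vanishes unless $|z'|\le|z_d|+C$. Hence, uniformly in $\delta$,

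$$|K(z)|\le C(1+|z|)^{-d-1}.\tag{A.10}$$

So $\|K\|_1\le\Gamma$ for a constant $\Gamma$, and $\|\mathcal R\|^2\le\Gamma$.

*Positivity of $\hat K$.* The Fourier transform of $\mathcal Rr(a,\cdot)$ is $\hat\psi_a(\zeta)\,\hat r(\zeta,-a\cdot\zeta)$. When $|a\cdot\zeta|\le\pi$, we have $|\hat\psi_a(\zeta)|\ge\frac2\pi|\hat\psi(\zeta)|$. Let

$$\mathcal U=[4\pi/a_0,\ 4\pi/a_0+2\pi)\times[-\pi,\pi)^{d-2}.$$

Fix $\zeta\in\mathcal U$ and, if $d=3$, fix $|a_2|\le a_0/2$. As $a_1$ runs over $[-a_0/2,a_0/2]$, the number $\xi_d=-a\cdot\zeta$ covers $[-\pi,\pi]$. Plancherel's theorem and this change of variable give

$$\langle K*r,r\rangle\ge C^{-1}\int_{\mathcal U}\int_{-\pi}^{\pi}|\hat\psi(\zeta)|^2\,|\hat r(\zeta,\xi_d)|^2\,d\xi_d\,d\zeta$$

for every finitely supported $r$. The region of integration is a fundamental domain of the torus. On it, therefore, $\hat K(\zeta,\xi_d)\ge C^{-1}|\hat\psi(\zeta)|^2$ almost everywhere. This lower bound does not depend on $\delta$. It is positive almost everywhere, because $\hat\psi$ is entire and nonzero.

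*Construction.* Let $\mathbf 1_0$ be the unit impulse, and define

$$E_0=(\mathbf 1_0-K/\Gamma)^{*\ell},\qquad Q_0=\Gamma^{-1}\sum_{l=0}^{\ell-1}(\mathbf 1_0-K/\Gamma)^{*l}.$$

Then $\mathbf 1_0-Q_0*K=E_0$. By dominated convergence,

$$\|E_0\|_\infty\le(2\pi)^{-d}\int(1-\hat K/\Gamma)^\ell\longrightarrow0\quad\text{as }\ell\to\infty,$$

uniformly in $\delta$. Fix $\ell$ with $3^d\sqrt{2\rho}\,\|E_0\|_\infty\le\epsilon_0/2$. Bounds of the form (A.10) are preserved by convolution, so $E_0$ and $Q_0$ satisfy them too.

Let $Q$ and $E_1$ be the restrictions of $Q_0$ and $E_0$ to $\{|z|\le R\}$. Then

$$\mathbf 1_0-Q*K=E_1+E_2,\qquad\|E_2\|_1\le C/R.$$

Fix $R$ so that $\|E_2\|_1\le\epsilon_0/2$. This gives $\|E_2*r\|_*\le\frac{\epsilon_0}2\|r\|_2$.

If $w\ge R$, the values of $E_1*r$ on a block involve only the $3^d$ surrounding blocks, which contain at most $2\rho\,3^d$ nonzeros of $r$. By Cauchy–Schwarz,

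$$\|E_1*r\|_*\le3^d\sqrt{2\rho}\,\|E_0\|_\infty\|r\|_2\le\tfrac{\epsilon_0}2\|r\|_2 .$$

Adding the two bounds proves the lemma. ∎

### A.3 The projection.

**Lemma A.5.** *Let $c^\circ\in\mathcal M$, and let $e,e'$ be arrays on $\Lambda$. Then*

$$\|\Pi(c^\circ+e+e')-c^\circ\|_2\le12\sqrt\rho\,\big(\|e\|_*+\|e'\|_*\big).$$

*If $\mathcal V$ is finite and $\|e'\|_\infty\le\operatorname{gap}(\mathcal V)/4$, the term $\|e'\|_*$ can be omitted.*

*Proof.* Write the rounded array as $c^\circ+\bar e$. Since $c^\circ$ has entries in $\mathcal V$, we have $|\bar e|\le2|e+e'|$. Under the extra hypothesis, $\bar e_p\ne0$ forces $|e_p+e'_p|\ge\operatorname{gap}(\mathcal V)/2$, and hence $|e'_p|\le|e_p|$. In that case $|\bar e|\le4|e|$.

Let $E$ be the maximum of $|\bar e|$ on a block. A retained entry has error at most $E$. If an entry with $c^\circ_p\ne0$ is discarded, then some entry outside the support of $c^\circ$ is retained. Thus $|c_p^\circ+\bar e_p|\le E$ and $|c_p^\circ|\le2E$. At most $2\rho$ entries of the block are wrong, so the total error is at most $\sqrt{8\rho}\,\|\bar e\|_*$. ∎

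### A.4 One iteration.

Put $\beta=M_0/M=(C_\epsilon/C_0)\,n^{-\epsilon/2}$. By taking $C_0$ large, we ensure that $\beta\le1$ and that $\beta^{1/4}\sqrt{\log n}$ is below any prescribed constant.

Let $c^\circ$ be a nearest point of $\mathcal M$ to $c$. Condition on all data used before iteration $\tau$. Then $v_\tau$ is fixed, and the new views are independent random views. Set

$$r=c^\circ-v_\tau,\qquad\tilde r=c-c^\circ,\qquad\mathcal E=\|r\|_2+\|\tilde r\|_2,\qquad S=\delta^{-1}\sin\big(\delta\,\mathcal R(r+\tilde r)\big).$$

The array $r$ has at most $2\rho$ nonzeros in each block, and $\|r\|_\infty\le2\alpha$. By Lemma A.4, $\|S\|_{L^2(\nu)}\le C\mathcal E$.

Without noise, the negative gradient of a batch is the average $\bar Y$ of $\lceil M\rceil$ independent copies of

$$Y_p=\omega(a)\sum_j\psi_a(j+u-\pi_ap)\,S(a,j+u).$$

This sum has at most $C$ nonzero terms. Averaging over $u$ turns it into an integral, so $\mathbb EY=\mathcal R^*S$.

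**Step 1: the wrapping error.** We claim that

$$\|S-\mathcal Rr\|_{L^2(\nu)}\le C\beta^{1/2}\|r\|_2+C\|\tilde r\|_2.\tag{A.11}$$

Let $U=\delta\mathcal Rr$. For $l\ge0$, put $B_l=\{p:\ 2^{-l}\alpha<|r_p|\le2^{1-l}\alpha\}$, so that $|B_l|\le4^l\alpha^{-2}\|r\|_2^2$. The choice of $\delta$ gives $\alpha\delta M_0\le\beta$. By (A.9),

$$|U|\le C\alpha\delta\sum_l2^{-l}k_{B_l}\le C\beta+G,\qquad G=C\alpha\delta\sum_l2^{-l}G_{B_l}.$$

Minkowski's inequality yields

$$\int G^3\le C(\alpha\delta)^3\Big(\sum_l2^{-l}\big(M_0\,4^l\alpha^{-2}\|r\|_2^2\big)^{1/3}\Big)^3\le C\beta\delta^2\|r\|_2^2 .$$

At each ray, either $|U|\le2C\beta$ or $|U|\le2G$. Hence

$$|\sin U-U|^2\le4|U|^3\le C\beta U^2+CG^3.$$

Integrating and using Lemma A.4 gives $\|\sin U-U\|_{L^2(\nu)}^2\le C\beta\delta^2\|r\|_2^2$. Since $|S-\delta^{-1}\sin U|\le|\mathcal R\tilde r|$, claim (A.11) follows.

**Step 2: the sampling error.** Let $\mathrm{err}_p=\mathbb E|\bar Y_p-\mathbb EY_p|$ for $p\in\Lambda^+$, and zero elsewhere. We claim that

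$$\|\mathrm{err}\|_*\le C\beta^{1/4}\sqrt{\log n}\;\mathcal E.\tag{A.12}$$

Take any $B\subset\Lambda^+$ with at most one point in each block. Let $H=\{k_B>2\sqrt{MM_0}\}$ be its set of crowded rays. On $H$ we have $k_B\le2G_B$, so (A.9) gives

$$\int_Hk_B^2\le\frac{8M_0|B|}{2\sqrt{MM_0}}=4\beta^{1/2}|B|.$$

Split $Y=Y'+Y''$ according to $S=S\mathbf 1_H+S\mathbf 1_{H^c}$. By Cauchy–Schwarz,

$$\sum_{p\in B}\mathbb E|Y'_p|\le C\int_Hk_B|S|\,d\nu\le C\beta^{1/4}|B|^{1/2}\mathcal E,$$

$$\sum_{p\in B}\mathbb E|Y''_p|^2\le C\int_{H^c}k_BS^2\,d\nu\le CM\beta^{1/2}\mathcal E^2 .$$

Independence of the views gives $\mathrm{err}_p\le2\,\mathbb E|Y'_p|+(\mathbb E|Y''_p|^2/M)^{1/2}$. Therefore

$$\sum_{p\in B}\mathrm{err}_p\le C\beta^{1/4}|B|^{1/2}\mathcal E .$$

In each block meeting $\Lambda^+$, choose a site of $\Lambda^+$ that maximizes $\mathrm{err}$. Order these sites by decreasing value, and apply the last inequality to the first $l$ of them. The $l$th value is then at most $C\beta^{1/4}\mathcal E/\sqrt l$. Summing the squares proves (A.12).

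**Step 3: the median and the noise.** By Markov's inequality, $|\bar Y_p-\mathbb EY_p|\le4\,\mathrm{err}_p$ with probability at least $3/4$. By Hoeffding's inequality, the median of $J$ batches satisfies the same bound except with probability $\exp(-J/8)$. For large $C_0$, it holds at all $p\in\Lambda^+$ with probability at least $1-n^{-10}$.

The sine is $1$-Lipschitz and $2\pi$-periodic. By Lemma 1.1, noise changes each entry of each batch gradient by at most $C\eta/\delta$, and so changes the median by at most the same amount. On the event above, the negative median gradient on $\Lambda^+$ equals

$$K*r+\mathcal R^*(S-\mathcal Rr)+e^{\rm med}+e^{\rm noise},\qquad|e^{\rm med}|\le4\,\mathrm{err},\quad|e^{\rm noise}|\le C\eta/\delta .$$

**Step 4: contraction.** On $\Lambda$, the argument of $\Pi$ is $c^\circ+e+e'$, where

$$e=(Q*K*r-r)+Q*\big(\mathcal R^*(S-\mathcal Rr)+e^{\rm med}\big),\qquad e'=Q*e^{\rm noise}.$$

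Restrict both arrays to $\Lambda$. By Lemma A.4, (A.11) and (A.12), and for large $C_0$,

$$\|e\|_*\le\big(\epsilon_0+C\beta^{1/4}\sqrt{\log n}\big)\|r\|_2+C\|\tilde r\|_2\le2\epsilon_0\|r\|_2+C\|\tilde r\|_2 .$$

Also $\|e'\|_\infty\le C\eta/\delta$, so $\|e'\|_*\le C(n/w)^{d/2}\eta/\delta$. Since $24\sqrt\rho\,\epsilon_0\le\frac12$, Lemma A.5 gives

$$\|v_{\tau+1}-c^\circ\|_2\le\tfrac12\|v_\tau-c^\circ\|_2+C\|\tilde r\|_2+C\Big(\frac nw\Big)^{d/2}\frac\eta\delta.\tag{A.13}$$

This holds in all $T$ iterations with probability at least $1-Tn^{-10}$. Iterating from $v_0=0$ and using $\|c^\circ\|_2\le\|c\|_2+\|\tilde r\|_2$ proves (a).

Under the hypotheses of (b), we have $\tilde r=0$ and $\|e'\|_\infty\le\operatorname{gap}(\mathcal V)/4$. By Lemma A.5, both additive terms in (A.13) disappear. Thus

$$\|v_T-c\|_2\le2^{-T}\|c\|_2<\operatorname{gap}(\mathcal V).$$

Both arrays have entries in $\mathcal V$, so they are equal. ∎

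## B Proof of Theorem 3.2

Condition on the views. Together they involve at most $CLn^{d-1}$ projection samples that depend on $x$. Note that $n_w\ge(n/2w)^d$.

**(a)** Rescale so that the vector of block values is uniform on $\mathcal C=[-1,1]^{n_w}$. The samples are linear in this vector. Under the bound on $L$, their common kernel $V$ has dimension at least $n_w/2$. Let $\mathcal C'$ be the orthogonal projection of $\mathcal C$ onto $V^\perp$. Over each point of $\frac12\mathcal C'$, the fiber of $\mathcal C$ contains a translate of $\frac12(\mathcal C\cap V)$. Hence

$$\operatorname{vol}(\mathcal C\cap V)\operatorname{vol}(\mathcal C')\le2^{n_w}\operatorname{vol}(\mathcal C),$$

with each volume taken in the appropriate dimension.

Fix any internal randomness of the estimator. It is then constant on each translate of $V$. The inputs in that translate on which it succeeds have diameter at most $1/16$ in the maximum norm, so they lie in a translate of $\frac1{16}(\mathcal C\cap V)$. By Fubini's theorem, the probability of success is at most $16^{-n_w/2}\,2^{n_w}=2^{-n_w}$.

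**(b)** Let $\eta=n^{-3}\min\{1,x_0\}$. The object is real, so $|g|=1$, and its projections lie in $[0,Cnx_0]$. Reduce each projection sample to $[0,2\pi)$ and round it to a multiple of $\eta/C$. Report the intensities of the resulting exit waves. For large $C$, this changes each intensity by at most $\eta$, so it is admissible noise.

Each rounded sample takes at most $2+C\min\{1,nx_0\}/\eta\le Cn^4$ values. Under the bound on $L$, the number of possible data sets is at most

$$(Cn^4)^{CLn^{d-1}}\le2^{n_w/2}.$$

There are $2^{n_w}$ equally likely objects, so any estimator succeeds with probability at most $2^{-n_w/2}$. ∎
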